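\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W_1}
\newcommand{\F}{\mathcal F}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Wasserstein Sensitivity Is Universal in High Dimension:\\
The Price of a Reference Map in Performative Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees in performative optimization require a distribution map that is Lipschitz in the type-1 Wasserstein distance. In practice, distributions are known at finitely many decisions, and a reference map must be interpolated from them. For a scalar random parameter this costs only a constant factor in sensitivity, and one might expect Euclidean data to behave as well. We show that, when the data dimension is unrestricted, they behave as badly as points of an arbitrary normed space. Any $n$ points of any normed space are the expectations of one $(1+\delta)$-Lipschitz function under $n$ discrete Euclidean distributions that are no farther apart than the points. The dimension is polynomial in $n$, $1/\delta$ and the aspect ratio. Hence every finite metric space embeds almost isometrically into the type-1 Wasserstein space over $\ell_2$; Bourgain proved universality over $\ell_1$. We then determine the worst-case price of a reference map. For $\epsilon$-sensitive data on an $h$-net of a convex set in $\R^d$, fitted within radius $\rho$, the sensitivity grows by a factor of order $1+\min\{d^{1/4},\sqrt d\,\epsilon h/\rho\}$. The lower bound uses a data dimension exponential in $d\log d$ when $\rho\le\sqrt d\,\epsilon h$. As a byproduct, all separable infinite-dimensional Banach spaces have isomorphic spaces of Lipschitz functions. Finally, raising any ground metric to a power $\alpha<1$ yields a transport norm of finite cotype, so the linear cost is essential.
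\end{abstract}

\section{Introduction}
A lender who changes a scoring rule also changes the applications it receives, and a retailer who changes prices also changes demand. Neither observes the full response. Each has tried finitely many decisions and holds one distribution of outcomes for each of them.

Such problems are called \emph{performative}~\cite{perdomo}. Their theory rests on \emph{$\epsilon$-sensitivity}: the map from decisions to distributions is $\epsilon$-Lipschitz in the type-1 Wasserstein distance. Jia, Wang, Dong and Hanasusanto~\cite{jia} replace the unknown true map by a \emph{reference map} with finitely many scenarios and hedge over a Wasserstein ball around it. Their algorithm consults only finitely many reference distributions. Its convergence theorem, however, requires the reference map to have small sensitivity on the whole decision set.

This paper asks what that requirement costs. If the available distributions are $\epsilon$-sensitive among themselves, do they belong to a reference map of sensitivity $O(\epsilon)$? The answer is yes for Euclidean point masses, by Kirszbraun's theorem~\cite{kirszbraun}. It is also yes for distributions on the line, by the recent solution of Ball's extension problem~\cite{naor26,openai}. It is no if the distributions are replaced by points of a general normed space~\cite{mn13}. So the issue is whether Euclidean data give the type-1 distance any special geometry.

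The difficulty is that Euclidean space is rigid, and most metrics cannot be drawn in it. We instead draw a large simplex and cut a gap of the prescribed length in each edge. We then make transport along the edges almost free, so that only the gaps count. To this end, we take $N$ orthogonal copies at rapidly decreasing scales. Motions along edges can be performed simultaneously in all copies, at a cost of order $\sqrt N$. Crossings of gaps occur at different scales and keep their full cost of order $N$. The paper makes three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{Universality of Euclidean Data:} Every finite configuration in a normed space is realized by discrete Euclidean distributions of sufficiently high dimension, and is recovered from them by a Lipschitz statistic defined on the whole data space. The total distortion is $1+\delta$. Thus every finite metric and every finite-dimensional norm occurs, almost exactly, as a Euclidean type-1 distance.
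\item \textbf{Sharp Interpolation Guarantees:} When the deployed decisions form a net, we determine up to absolute constants the worst-case trade-off between the sensitivity of the reference map and the radius within which it fits the data. The worst case is over all data dimensions. Exact interpolation costs a factor of order $d^{1/4}$.
\item \textbf{The Role of the Linear Cost:} For every ground metric $c$ and every $\alpha\in(0,1)$, the transport norm with cost $c^\alpha$ cannot reproduce high-dimensional cubes with bounded distortion. The first result therefore fails for all such concave costs.
\end{enumerate}

\subsection{Related Work}
\textbf{Performative Optimization:} Sensitivity was introduced in~\cite{perdomo} and underlies the analyses in~\cite{dx,jia}. Decision-dependent Wasserstein ambiguity sets appear in~\cite{luo}. Qu, Jia and You~\cite{qu} center such sets at an interpolation of empirical distributions. Our lower bound applies to every interpolation scheme.

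\textbf{Lipschitz Extension:} Lipschitz maps from subsets of $\R^d$ into a Banach space extend with loss $O(\sqrt d)$~\cite{leenaor}, even with values in the closed convex hull of the data~\cite{naor21b}. Mendel and Naor~\cite[Theorem~1.17]{mn13}, building on a construction of Kalton, proved a lower bound of order $d^{1/4}$. Approximate extension from nets is studied in~\cite{begun,naor21a}. These lower bounds use specially designed target norms, and they fail for $L_1$, where the loss is bounded~\cite{naor26,openai}. The last result also covers distributions on the line, since their quantile functions form a $1$-Lipschitz retract of $L_1$ under monotone rearrangement.

\textbf{Spaces of Lipschitz Functions:} The type-1 distance is the norm of the Lipschitz-free space~\cite{gk}, whose dual consists of the Lipschitz functions. Candido, C\'uth and Doucha~\cite{ccd} proved that $\Lip_0(\ell_p)$ and $\Lip_0(L_p)$ are isomorphic. Free spaces with concave costs were studied by Kalton~\cite{kalton}.

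Two results are closest to our main theorem. Bourgain~\cite{bourgain} proved that the type-1 Wasserstein space over $\ell_1$ contains all finite metric spaces with bounded distortion. Andoni, Naor and Neiman~\cite{ann} proved, for $r>1$, that the type-$r$ space over $\R^3$ almost isometrically contains the $1/r$-th power of every finite metric. They too join each pair of points by a curve along which transport is cheap, but their embeddings degenerate as $r\downarrow1$. We reach $r=1$ with a Euclidean ground metric, by a different mechanism and in growing dimension. We also obtain a global Lipschitz left inverse, which is what interpolation lower bounds require.

\subsection{Notation and Terminology}
We write $|\cdot|$ for the Euclidean norm, $e_v$ for coordinate vectors, and $[n]=\{1,\dots,n\}$. All normed spaces are real, and all distributions have finite first moments. A distribution is \emph{discrete} if it has finitely many scenarios. The \emph{aspect ratio} of a finite metric space is its diameter divided by its least nonzero distance. For a metric space $M$ with a base point $o$, $\Lip_0(M)$ is the space of real Lipschitz functions vanishing at $o$, normed by the Lipschitz constant.

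\section{Preliminaries}
Decisions $\theta$ lie in $\Theta\subseteq\R^d$, and random parameters lie in a metric space $(\mathcal Z,c)$. We call the data \emph{Euclidean} if $\mathcal Z=\R^m$ and $c(z,z')=|z-z'|$.

\begin{definition}[Type-1 distance]
The distance $\W(\P,\Q)$ is the infimum of $\E[c(z,z')]$ over all couplings of $\P$ and $\Q$. By Kantorovich--Rubinstein duality, it equals $\|\P-\Q\|_c$, where for a signed measure $\mu$ of total mass zero
\[
\|\mu\|_c=\sup\Big\{\int g\,d\mu:\ |g(z)-g(z')|\le c(z,z')\ \ \forall z,z'\Big\}.
\]
The \emph{free space} $\F(\mathcal Z,c)$ is the completion, in this norm, of the finitely supported measures of mass zero.
\end{definition}
If $\Phi$ is Lipschitz with values in a finite-dimensional normed space, then integrating against couplings gives
\begin{equation}\label{eq:moment}
\|\E_\P\Phi-\E_\Q\Phi\|\le\Lip(\Phi)\,\W(\P,\Q).
\end{equation}

\begin{definition}[Sensitivity and fit]
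A family $(\P_s)_{s\in S}$ indexed by $S\subseteq\R^d$ is \emph{$\epsilon$-sensitive} if $\W(\P_s,\P_{s'})\le\epsilon|s-s'|$ for all $s,s'\in S$. A reference map $\hat\P$ on $\Theta\supseteq S$ \emph{fits it within radius $\rho$} if $\W(\hat\P(s),\P_s)\le\rho$ for all $s\in S$. For $\rho=0$, we say that $\hat\P$ \emph{interpolates} the family.
\end{definition}

\begin{definition}[Net]
A finite set $S\subseteq\Theta$ is an \emph{$h$-net} if its points are at least $h$ apart and every point of $\Theta$ is within distance $h$ of $S$.
\end{definition}

\section{Universality and the Price of a Reference Map}
This section states the results. Their proofs are in the appendices.

\subsection{Euclidean Realizations}
Inequality~\eqref{eq:moment} says that expectations of a $1$-Lipschitz statistic are no farther apart than the distributions. Our main theorem shows that, in high dimension, this is essentially the only restriction.

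\begin{theorem}\label{thm:main}
Let $y_1,\dots,y_n$ be $n\ge2$ distinct points of a normed space $Y$, with aspect ratio $\Delta$, and let $\delta\in(0,1]$. For some $m=O(n^5\Delta^2\delta^{-4})$, there are discrete distributions $\P_1,\dots,\P_n$ on Euclidean $\R^m$ and a $(1+\delta)$-Lipschitz map $\Phi:\R^m\to\mathrm{span}\{y_1,\dots,y_n\}$ such that
\[
\E_{\P_v}\Phi=y_v\qquad\text{and}\qquad \W(\P_u,\P_v)\le\|y_u-y_v\|\qquad\forall u,v\in[n].
\]
The same conclusion holds with any infinite-dimensional Banach space in place of $\R^m$.
\end{theorem}

The first consequences concern the geometry of Euclidean ambiguity sets.

\begin{corollary}\label{cor:universal}
Let $\delta\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item For every finite metric space $(M,c)$, there are $m$ and discrete distributions $(\P_v)_{v\in M}$ on $\R^m$ such that, for all distributions $p,q$ on $M$,
\[
\frac{\|p-q\|_c}{1+\delta}\le\W\Big(\sum_vp_v\P_v,\sum_vq_v\P_v\Big)\le\|p-q\|_c.
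\]
In particular, $M$ embeds into the type-1 Wasserstein space over $\ell_2$ with distortion $1+\delta$.
\item For every finite-dimensional normed space $Y$, there are $m$ and an affine map $\Q$ from the unit ball of $Y$ to the distributions on a fixed finite subset of $\R^m$ such that
\[
(1+\delta)^{-1}\|y-y'\|\le\W(\Q(y),\Q(y'))\le\|y-y'\|.
\]
\end{enumerate}
\end{corollary}

By part~(b), every centrally symmetric convex body is, up to a factor $1+\delta$, a slice of a Euclidean Wasserstein ball. Taking cubes shows that $\F(\ell_2)$ does not have finite cotype. The map $\Phi$ supplies projections as well as embeddings, which gives the following classification.

\begin{corollary}\label{cor:lip}
If $X$ and $X'$ are separable infinite-dimensional Banach spaces, then $\Lip_0(X)$ and $\Lip_0(X')$ are linearly isomorphic.
\end{corollary}

\subsection{Interpolation Guarantees}
Because $\Phi$ is defined on all of $\R^m$, it can be integrated against any reference map, including one that introduces new scenarios. Interpolating Euclidean distributions is therefore at least as costly as interpolating vectors in any norm.

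\begin{corollary}\label{cor:transfer}
Let $S\subseteq\Theta$ be finite. Suppose that, for every $m$, every $1$-sensitive family of discrete distributions on $\R^m$ indexed by $S$ is interpolated by a $K$-sensitive map on $\Theta$. Then, for every $\delta\in(0,1]$, every $1$-Lipschitz map from $S$ to a normed space has a $(1+\delta)K$-Lipschitz extension to $\Theta$.
\end{corollary}

For nets, we obtain matching bounds at every radius.

\begin{theorem}\label{thm:price}
Let $d\ge1$, $\epsilon,h>0$ and $\rho\ge0$. Set
\[
\Gamma=\min\Big\{d^{1/4},\ \frac{\sqrt d\,\epsilon h}{\rho}\Big\},
\]
with $\Gamma=d^{1/4}$ when $\rho=0$.
\begin{enumerate}[label=(\alph*)]
\item Let $S$ be an $h$-net of a compact convex set $\Theta\subseteq\R^d$. Every $\epsilon$-sensitive family on $S$ is fitted within radius $\rho$ by a reference map of sensitivity at most $(1+14\Gamma)\epsilon$ whose values are mixtures of the given distributions.
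\item There are a ball $\Theta\subseteq\R^d$, an $h$-net $S$ of $\Theta$, and an $\epsilon$-sensitive family of discrete distributions on Euclidean $\R^m$, indexed by $S$, such that every reference map fitting it within radius $\rho$ has sensitivity at least $(1+\Gamma)\epsilon/124$. Here $\log m=O\big(d\log(1+d+\rho/(\epsilon h))\big)$.
\end{enumerate}
\end{theorem}

Part~(a) is the smoothing argument of~\cite{begun,naor21a}. Part~(b) combines Theorem~\ref{thm:main} with the argument of Kalton and of Mendel and Naor~\cite{mn13}. The new content is that their obstruction occurs for the standard notion of sensitivity with Euclidean data.

The convergence theorem of~\cite{jia} assumes $\hat\epsilon\kappa<1$, where $\hat\epsilon$ is the sensitivity of the reference map and $\kappa$ depends on the loss and the robust model. By part~(b), the observed distributions may pass this test with a margin of order $d^{1/4}$ although no map through them passes it. This defeats the certificate; we do not claim that retraining diverges. A fitting radius of order $\sqrt d\,\epsilon h$ reduces the loss to a constant, and in the worst case that order is necessary.

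\subsection{Concave Ground Costs}
For $\alpha\in(0,1)$, the power $c^\alpha$ of a metric is again a metric, so it is an admissible ground cost. For such costs, Corollary~\ref{cor:universal}(b) fails on every data space.

\begin{theorem}\label{thm:concave}
For each $\alpha\in(0,1)$, there is a constant $C_\alpha$ with the following property. Let $\mu_1,\dots,\mu_k$ be finitely supported measures of mass zero on any metric space $(\mathcal Z,c)$, and let $\xi_1,\dots,\xi_k$ be independent uniform signs. Then
\[
\sum_{i=1}^k\|\mu_i\|_{c^\alpha}\le C_\alpha\,k^{(1+\alpha)/2}(\log 2k)^{(1-\alpha)/2}\;\E\Big\|\sum_{i=1}^k\xi_i\mu_i\Big\|_{c^\alpha}.
\]
\end{theorem}

Apply the theorem to the images of the coordinate vectors. Every linear embedding of $\ell_\infty^k$ into $\F(\mathcal Z,c^\alpha)$ then has distortion at least $C_\alpha^{-1}(k/\log2k)^{(1-\alpha)/2}$. By the Maurey--Pisier theorem~\cite{mp}, a Banach space that does not contain the spaces $\ell_\infty^k$ with bounded distortion has finite cotype. So $\F(\mathcal Z,c^\alpha)$ has finite cotype.

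This space contains $(\mathcal Z,c^\alpha)$ isometrically. Hence every metric space embeds coarsely and uniformly into a Banach space of finite cotype. As observed in~\cite[Section~1.4.2]{ann}, the sharp metric cotype conjecture of~\cite[Section~8]{mn08} would exclude this, so that conjecture fails. The proof of Theorem~\ref{thm:concave} combines two standard devices, the splitting of H\"older functions into Lipschitz pieces and the truncation of random sums. We know of no earlier statement, but make no priority claim for it.

\section{Concluding Remarks}
High-dimensional Euclidean data give the type-1 Wasserstein distance no finite-dimensional geometry beyond that of a general norm. For performative optimization, sensitivity among observed distributions is therefore strictly weaker than sensitivity of a reference map, and we have determined the worst-case gap on nets.

Two limitations remain. First, our data dimension grows with the instance. We do not treat interpolation in a fixed dimension $m\ge2$, nor Bourgain's universality question in fixed dimension~\cite{bourgain,ann}. Second, for arbitrary finite sets of decisions, our results and~\cite{leenaor,naor21b} place the worst-case price of exact interpolation between orders $d^{1/4}$ and $d^{1/2}$, and we do not determine the exponent. By Corollary~\ref{cor:transfer}, any upper bound for Euclidean data of unrestricted dimension is also one for all normed targets.

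\newpage
\appendix
\begin{center}\Large\textbf{Technical Appendices}\end{center}

\section{Auxiliary Lemmas}
The Euclidean case of Theorem~\ref{thm:main} uses none of the following lemmas.

\begin{lemma}[Dvoretzky~\cite{dvoretzky}]\label{lem:dv}
Let $X$ be an infinite-dimensional Banach space, $m\in\mathbb N$ and $\eta>0$. Some $m$-dimensional subspace $E\subseteq X$ carries a Euclidean norm with $\|e\|\le|e|\le(1+\eta)\|e\|$ for all $e\in E$.
\end{lemma}

\begin{lemma}[Godefroy and Kalton~\cite{gk}]\label{lem:gk}
Let $Y$ be a separable Banach space, and let $\beta:\F(Y)\to Y$ be the barycenter map, a linear contraction. There is a linear isometry $U:Y\to\F(Y)$ with $\beta U=\mathrm{Id}$.
\end{lemma}

\begin{lemma}[Kaufmann~\cite{kaufmann}]\label{lem:kau}
For every Banach space $X$, the space $\F(X)$ is isomorphic to $\ell_1(\F(X))$. Dually, $\Lip_0(X)$ is isomorphic to $\ell_\infty(\Lip_0(X))$.
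\end{lemma}

\begin{lemma}\label{lem:sum}
Let $\alpha\in(0,1)$ and $A,B>0$. Let $g=\sum_{j\in\mathbb Z}g_j$ converge pointwise on $(M,c)$, where $|g_j|\le A2^{j\alpha}$ and $\Lip(g_j)\le B2^{j(\alpha-1)}$. Then
\[
|g(x)-g(y)|\le H_\alpha A^{1-\alpha}B^\alpha c(x,y)^\alpha,
\]
where $H_\alpha\ge1$ depends only on $\alpha$.
\end{lemma}
\begin{proof}
For $2^j\le Bc(x,y)/A$, bound $|g_j(x)-g_j(y)|$ by $2A2^{j\alpha}$. For the other $j$, bound it by $B2^{j(\alpha-1)}c(x,y)$. Summing the two geometric series gives the claim.
\end{proof}

\section{Deferred Proofs Related to Universality}
\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Write $d_{uv}=\|y_u-y_v\|$. After scaling and translating, we may assume that $1\le d_{uv}\le\Delta$ for $u\ne v$ and that $\|y_v\|\le\Delta$. Set
\[
\eta=\frac\delta{20},\quad R=\frac\Delta\eta,\quad L=10R,\quad N=\Big\lceil\frac{n^4L^2}{\eta^2}\Big\rceil,\quad r_j=\Big(\frac\eta{2R}\Big)^j,\quad m=nN.
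\]
Let $X$ be any normed space that contains Euclidean $\R^m=(\R^n)^N$ isometrically. The case $X=\R^m$ gives the first assertion.

\medskip\noindent\textbf{Step 1: A simplex with gaps.}
For $u\ne v$, call the segment $[Le_u,Le_v]\subseteq\R^n$ the \emph{edge} $uv$. The functional $t_{uv}(b)=(b_v-b_u)/\sqrt2$ has norm one, and on this edge it measures signed arclength from the midpoint. Delete from each edge the open gap $\{|t_{uv}|<d_{uv}/2\}$, which has length $d_{uv}$. The remaining set $A$ is the disjoint union of compact stars $A_v\ni Le_v$. Its total length is at most $n^2L$. Let $\pi$ be the normalized length measure on $A$, and put
\[
\mathcal A=r_1A\times\dots\times r_NA\subseteq\R^m.
\]

\medskip\noindent\textbf{Step 2: The distributions.}
Let $z=(r_1b^1,\dots,r_Nb^N)$, where $b^1,\dots,b^N$ are independent with law $\pi$. Let $\mu_{j,v}$ be the law of $z$ after $b^j$ is replaced by $Le_v$. Define the probability measures
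\[
\nu_v=\frac\sigma N\sum_{j=1}^N\frac{\mu_{j,v}}{r_j},\qquad\text{where}\quad \frac1\sigma=\frac1N\sum_{j=1}^N\frac1{r_j}.
\]
Let $g:\R^m\to\R$ be smooth and $1$-Lipschitz, and let $\nabla_jg$ denote its gradient in the $j$-th block. Fix all blocks except the $j$-th and integrate the derivative of $g$ along the scaled edge $uv$. The gap contributes at most $r_jd_{uv}$. The rest of the edge contributes at most $r_jn^2L\int|\nabla_jg|\,\pi(db^j)$. Averaging over the other blocks gives
\[
\frac1{r_j}\int g\,d(\mu_{j,u}-\mu_{j,v})\le d_{uv}+n^2L\,\E|\nabla_jg(z)|.
\]
The random vector $z$ on the right is the same for all $j$. By the Cauchy--Schwarz inequality,
\[
\sum_{j=1}^N|\nabla_jg(z)|\le\sqrt N\,|\nabla g(z)|\le\sqrt N.
\]
Every $1$-Lipschitz function is a uniform limit of smooth ones. Averaging over $j$ and using duality, we obtain
\begin{equation}\label{eq:upper}
\W(\nu_u,\nu_v)\le\sigma\Big(d_{uv}+\frac{n^2L}{\sqrt N}\Big)\le\sigma(d_{uv}+\eta).
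\end{equation}

\medskip\noindent\textbf{Step 3: Reading one block.}
Let $\lambda_{uv}:\R\to Y$ equal $y_u$ for $t\le-(1-\eta)d_{uv}/2$, equal $y_v$ for $t\ge(1-\eta)d_{uv}/2$, and be affine in between. Its norm is at most $\Delta$, and its Lipschitz constant is $(1-\eta)^{-1}\le1+2\eta$. By the Hahn--Banach theorem, the functional $a\mapsto t_{uv}(a^j)$ on $(\R^n)^N$ extends to a norm-one functional $t^j_{uv}$ on $X$. We choose the extensions so that $t^j_{vu}=-t^j_{uv}$.

Let $s(x)=\mathrm{dist}(x,\mathcal A)$ for $x\in X$. If $s(x)<Rr_j$, choose $a\in\mathcal A$ with $\|x-a\|<Rr_j$, choose an edge $uv$ containing $b=a^j/r_j$, and set
\[
\varphi_j(x)=\lambda_{uv}\big(t^j_{uv}(x)/r_j\big).
\]
This value does not depend on the orientation of the edge. We claim that it does not depend on the other choices either. Suppose that they produce points $b$ and $b'$ on two different edges, so that $|b-b'|<2R$. Name the first edge $uv$ so that $v$ is not an endpoint of the second. Then $b'_v=0$, so $b_v<2R$ and $b_u>8R$. It follows that $b'_u>0$, so the second edge is $uw$ for some $w\ne v$. Since $b_w=0$, we likewise have $b'_w<2R$ and $b'_u>8R$. Hence $t^j_{uv}(x)/r_j$ and $t^j_{uw}(x)/r_j$ are both less than $-6R/\sqrt2+R<-\Delta$, and both choices give $y_u$. This proves the claim.

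The same $a$ serves all points near $x$, so $r_j\varphi_j$ is locally $(1+2\eta)$-Lipschitz on $\{s<Rr_j\}$. Moreover, if $b\in A_u$ lies on the edge $uv$, then $t_{uv}(b)\le-d_{uv}/2$. As $d_{uv}\ge1$, this shows that
\begin{equation}\label{eq:flat}
a\in\mathcal A,\quad a^j\in r_jA_u,\quad\|x-a\|<\eta r_j/2\qquad\Longrightarrow\qquad\varphi_j(x)=y_u.
\end{equation}

\medskip\noindent\textbf{Step 4: Adding the blocks.}
Let $\chi:[0,\infty)\to[0,1]$ be $3$-Lipschitz, equal to $1$ on $[0,1/3]$, and equal to $0$ on $[2/3,\infty)$. Define
\[
\Psi_j(x)=\chi\Big(\frac{s(x)}{Rr_j}\Big)\,r_j\varphi_j(x)\quad\text{if }s(x)<Rr_j,\qquad \Psi_j(x)=0\quad\text{otherwise}.
\]
Each $\Psi_j$ is locally Lipschitz on $X$ with constant $1+2\eta+3\Delta/R=1+5\eta$. By~\eqref{eq:flat} and the choice of $\chi$, it is constant near every point outside the shell
\[
\{x:\ \eta r_j/2\le s(x)<Rr_j\}.
\]
These shells are disjoint, because $Rr_{j+1}=\eta r_j/2$. So near any point at most one $\Psi_j$ is nonconstant, and $\Psi=\sum_j\Psi_j$ is locally $(1+5\eta)$-Lipschitz. As $X$ is convex, the bound holds globally.

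By~\eqref{eq:flat}, $\Psi$ equals $\sum_jr_jy_{v_j}$ on $r_1A_{v_1}\times\dots\times r_NA_{v_N}$. Thus $\E_{\mu_{j,v}}\Psi-r_jy_v$ does not depend on $v$, and for some vector $y_*$,
\begin{equation}\label{eq:read}
\E_{\nu_v}\Psi=\sigma y_v+y_*\qquad\forall v\in[n].
\end{equation}

\medskip\noindent\textbf{Step 5: Discretizing and rescaling.}
Partition each set $r_1A_{v_1}\times\dots\times r_NA_{v_N}$ into finitely many Borel cells of diameter at most $\sigma\eta$. Move the mass of each cell to a fixed point of that cell. The resulting discrete measures $\nu_v'$ still satisfy~\eqref{eq:read}. By~\eqref{eq:upper},
\[
\W(\nu_u',\nu_v')\le\sigma(d_{uv}+3\eta)\le\tau d_{uv},\qquad\text{where }\tau=\sigma(1+3\eta).
\]
Let $\P_v$ be the image of $\nu'_v$ under $x\mapsto x/\tau$, and let $\Phi(x)=(\Psi(\tau x)-y_*)/\sigma$. Then $\W(\P_u,\P_v)\le d_{uv}$, $\E_{\P_v}\Phi=y_v$, and $\Lip(\Phi)\le(1+3\eta)(1+5\eta)\le1+\delta$.

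\medskip\noindent\textbf{Step 6: Other ground norms.}
Let $X$ be an infinite-dimensional Banach space, and take $E$ from Lemma~\ref{lem:dv}. The norm
\[
\|x\|'=\inf_{e\in E}\big(|e|+(1+\eta)\|x-e\|\big)
\]
equals $|\cdot|$ on $E$ and satisfies $\|x\|\le\|x\|'\le(1+\eta)\|x\|$. Apply Steps 1--5 to $(X,\|\cdot\|')$. Returning to the original norm does not increase $\W$, and it gives $\Lip(\Phi)\le(1+\eta)(1+3\eta)(1+5\eta)\le e^{9\eta}\le1+\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:universal}}
\begin{proof}
(a) Apply Theorem~\ref{thm:main} in $Y=\F(M,c)$ to the points $y_v=e_v-e_o$, where $e_v$ is the unit mass at $v$. Then $\W(\P_u,\P_v)\le c(u,v)$. Mixing optimal couplings of the pairs $(\P_u,\P_v)$ according to an optimal coupling of $(p,q)$ gives the upper bound. The expectations of $\Phi$ under the two mixtures differ by $p-q$, so~\eqref{eq:moment} gives the lower bound.

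(b) Choose $\eta>0$ with $(1+\eta)^2\le1+\delta$, and take $U$ from Lemma~\ref{lem:gk}. Since $Y$ is finite-dimensional, $U$ can be approximated in operator norm by linear maps $U'$ whose values are all supported on one finite set $M\subseteq Y$. For a close enough approximation, $V=U'(\beta U')^{-1}$ satisfies $\beta V=\mathrm{Id}$ and $\|V\|\le1+\eta$.

Apply Theorem~\ref{thm:main} to the points of $M\subseteq Y$ with accuracy $\eta$. For small $t>0$, the weights $p_v(y)=1/|M|+t(Vy)_v$ form a distribution on $M$ whenever $\|y\|\le1$. The mixtures $\sum_vp_v(y)\P_v$ at $y$ and $y'$ are at distance at most $t(1+\eta)\|y-y'\|$, by the coupling argument in (a). Their expectations of $\Phi$ differ by $t\beta V(y-y')=t(y-y')$, so the distance is at least $t\|y-y'\|/(1+\eta)$. Dividing all scenarios by $t(1+\eta)$ gives $\Q$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lip}}
\begin{proof}
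We follow the limiting argument of~\cite{ccd}. Let $M$ be a finite metric space with base point $o$. Apply Theorem~\ref{thm:main} with data space $X$, with $\delta=1$, and with the points $e_v-e_o\in\F(M)$. Define linear maps $I:\Lip_0(M)\to\Lip_0(X)$ and $J:\Lip_0(X)\to\Lip_0(M)$ by
\[
(If)(x)=\int f\,d\big(\Phi(x)-\Phi(0)\big),\qquad (Jg)(v)=\E_{\P_v}g-\E_{\P_o}g.
\]
Then $\|I\|\le2$, $\|J\|\le1$ and $JI=\mathrm{Id}$.

Choose finite sets $M_1\subseteq M_2\subseteq\cdots$ that contain $0$ and have dense union in $X'$. Restriction embeds $\Lip_0(X')$ into the $\ell_\infty$-sum of the spaces $\Lip_0(M_i)$. Taking pointwise limits along a free ultrafilter and extending by continuity gives a contractive linear left inverse. Composing with the maps $I$ and $J$ in each coordinate shows that $\Lip_0(X')$ is isomorphic to a complemented subspace of $\ell_\infty(\Lip_0(X))$, and hence of $\Lip_0(X)$ by Lemma~\ref{lem:kau}.

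Write $E=\Lip_0(X)$ and $E'=\Lip_0(X')$. We have shown that $E\cong E'\oplus G$ for some space $G$. Lemma~\ref{lem:kau} also gives $E'\cong E'\oplus E'$, so $E\cong E'\oplus E$. By symmetry, $E'\cong E\oplus E'$, and thus $E\cong E'$.
\end{proof}

\section{Deferred Proofs Related to Interpolation}
\subsection{Proof of Corollary~\ref{cor:transfer}}
\begin{proof}
Let $f$ be a nonconstant $1$-Lipschitz map on $S$. Apply Theorem~\ref{thm:main} to the distinct values of $f$, and assign to $s$ the distribution associated with $f(s)$. This family is $1$-sensitive, so it has a $K$-sensitive interpolant $\hat\P$. By~\eqref{eq:moment}, $\theta\mapsto\E_{\hat\P(\theta)}\Phi$ is the required extension.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
\begin{proof}
After rescaling decisions and data, we may assume that $\epsilon=h=1$.

(a) Let $\Pi$ be the Euclidean projection onto $\Theta$. Let $n(x)$ be a point of $S$ nearest to $\Pi x$, with ties broken in a fixed order. For $\sigma>0$ and a standard Gaussian vector $\zeta$ in $\R^d$, define the mixture
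\[
\Q_\sigma(\theta)=\E\big[\P_{n(\theta+\sigma\zeta)}\big].
\]
Let $g$ be a $1$-Lipschitz function of the data. Then $s\mapsto\E_{\P_s}g$ is $1$-Lipschitz on $S$, so it extends to a $1$-Lipschitz function $u$ on $\R^d$. The error $w(x)=u(n(x))-u(\Pi x)$ satisfies $|w|\le1$, and
\[
\E_{\Q_\sigma(\theta)}g=\E\,u\big(\Pi(\theta+\sigma\zeta)\big)+\E\,w(\theta+\sigma\zeta).
\]
The first term is $1$-Lipschitz in $\theta$. The second has gradient $\E[w(\theta+\sigma\zeta)\zeta]/\sigma$, whose norm is at most $1/\sigma$. Hence $\Q_\sigma$ is $(1+1/\sigma)$-sensitive. For $s\in S$, convexity of $\W$ gives
\begin{equation}\label{eq:close}
\W(\Q_\sigma(\theta),\P_s)\le\E|n(\theta+\sigma\zeta)-s|\le1+|\theta-s|+\sigma\sqrt d.
\end{equation}
If $\rho\ge2$, the choice $\sigma=\rho/(2\sqrt d)$ thus fits the data within radius $\rho$ and has sensitivity at most $1+2\sqrt d/\rho$.

To interpolate exactly, take $\sigma=d^{-1/4}$. On each of the disjoint balls $\{|\theta-s|<1/2\}$, replace $\Q_\sigma(\theta)$ by
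\[
2|\theta-s|\,\Q_\sigma(\theta)+(1-2|\theta-s|)\,\P_s.
\]
The new map is continuous and interpolates the data. By~\eqref{eq:close}, its local Lipschitz constant is at most $1+1/\sigma+2(3/2+\sigma\sqrt d)\le7d^{1/4}$. Since $\Theta$ is convex, this bounds its sensitivity.

Use the first map if $\rho\ge\max\{2,d^{1/4}\}$, in which case $\Gamma=\sqrt d/\rho$. Otherwise $\Gamma\ge d^{1/4}/2$, and the second map has sensitivity at most $14\Gamma$.

\medskip
(b) Let $\Theta$ be the ball of radius $R=2(2d^{1/4}+2\rho+1)$ about the origin, and let $S$ be a maximal $1$-separated subset of $\Theta$. Equip $Y=\R^S$ with the norm
\[
\|a\|=\max\Big\{\frac12\sum_{s\in S}|a_s|,\ \Big|\sum_{s\in S}a_s\,s\Big|\Big\}.
\]
Then $\|e_s-e_{s'}\|=|s-s'|$. Theorem~\ref{thm:main} with $\delta=1$ gives a $1$-sensitive family $(\P_s)_{s\in S}$ on $\R^m$ and a $2$-Lipschitz map $\Phi$ with $\E_{\P_s}\Phi=e_s$. The bound on $m$ follows from $|S|\le(2R+1)^d$ and $\Delta\le2R$.

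Let $\hat\P$ be $K$-sensitive and fit this family within radius $\rho$. By~\eqref{eq:moment}, the map $a(\theta)=\E_{\hat\P(\theta)}\Phi$ is $2K$-Lipschitz and satisfies $\|a(s)-e_s\|\le2\rho$ on $S$. Two points of $S$ are at distance between $2R-2$ and $2R$. Comparing the values of $a$ there gives $4KR\ge2R-2-4\rho\ge R$, so $K\ge1/4$.

We next show that $K\ge\Gamma/120$. This is clear if $K>d^{1/4}$, so assume that $K\le d^{1/4}$. The Lipschitz vector field $B(\theta)=\sum_sa_s(\theta)\,s$ satisfies
\[
|B(\theta)-\theta|\le2K+2\rho+1\le R/2,
\]
by comparison with a point of $S$ nearest to $\theta$. Its outward normal component on $\partial\Theta$ is thus at least $R/2$. By the divergence theorem, the average of $\operatorname{div}B$ over $\Theta$ is at least $d/2$.

Wherever $a$ is differentiable, $\sum_s|\langle\nabla a_s,\zeta\rangle|\le4K|\zeta|$ for every $\zeta\in\R^d$. Averaging over a standard Gaussian $\zeta$ gives $\sum_s|\nabla a_s|\le4\sqrt{\pi/2}\,K\sqrt d\le6K\sqrt d$. Therefore, almost everywhere,
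\[
\operatorname{div}B=\sum_s\langle\nabla a_s,s\rangle\le6RK\sqrt d.
\]
It follows that $K\ge\sqrt d/(12R)\ge\Gamma/120$, since $R\le10\max\{d^{1/4},\rho\}$. Together with $K\ge1/4$, this yields $124K\ge1+\Gamma$.
\end{proof}

\section{Deferred Proofs Related to Concave Costs}
\subsection{Proof of Theorem~\ref{thm:concave}}
\begin{proof}
Let $M$ be the finite union of the supports. Real Lipschitz functions for the metric $c^\alpha$ extend from $M$ without loss, so all norms can be computed on $M$. Write $[f]$ for the Lipschitz constant with respect to $c^\alpha$, and $\Lip(f)$ for that with respect to $c$. Choose $f_i$ with $[f_i]\le1$, $\min f_i=0$ and $\int f_i\,d\mu_i=\|\mu_i\|_{c^\alpha}$.

For $j\in\mathbb Z$, define
\[
f_{ij}(x)=\min_{y\in M}\big\{f_i(y)+2^{j(\alpha-1)}c(x,y)\big\},\qquad g_{ij}=f_{ij}-f_{i,j+1}\ge0.
\]
We have $\Lip(f_{ij})\le2^{j(\alpha-1)}$. Also $0\le f_i-f_{ij}\le2^{j\alpha}$, because $t^\alpha-2^{j(\alpha-1)}t\le2^{j\alpha}$ for all $t\ge0$. The functions $f_{ij}$ tend to $f_i$ as $j\to-\infty$ and to $0$ as $j\to\infty$. Hence
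\[
f_i=\sum_jg_{ij},\qquad|g_{ij}|\le2\cdot2^{j\alpha},\qquad\Lip(g_{ij})\le2\cdot2^{j(\alpha-1)},
\]
and the series converges absolutely.

Let $\lambda>0$ satisfy $\lambda^2=2\log(8H_\alpha k)/(1-\alpha)$. Put $D_j=\sum_i\xi_ig_{ij}$, and let $T_j$ be $D_j$ clipped pointwise to the interval with endpoints $\pm2\lambda\sqrt k\,2^{j\alpha}$. Both $T_j$ and $D_j-T_j$ are $1$-Lipschitz functions of $D_j$, so their Lipschitz constants are at most $2k\,2^{j(\alpha-1)}$. By Lemma~\ref{lem:sum}, the random function $G=\sum_jT_j$ satisfies, for every choice of signs,
\begin{equation}\label{eq:G}
[G]\le2H_\alpha(\lambda\sqrt k)^{1-\alpha}k^\alpha.
\end{equation}

For each fixed $x$, Hoeffding's inequality shows that $D_j(x)\ne T_j(x)$ with probability at most $2e^{-\lambda^2/2}$. Moreover, $|D_j-T_j|\le2k\,2^{j\alpha}$. The deterministic function $\E[\xi_i(D_j-T_j)]$ is therefore bounded by $4ke^{-\lambda^2/2}2^{j\alpha}$, and its Lipschitz constant is at most $2k\,2^{j(\alpha-1)}$. Its sum over $j$ is $f_i-\E[\xi_iG]$. Lemma~\ref{lem:sum} and the choice of $\lambda$ give
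\[
\big[f_i-\E[\xi_iG]\big]\le4H_\alpha k\,e^{-(1-\alpha)\lambda^2/2}=\tfrac12.
\]
Consequently,
\[
\frac12\sum_i\|\mu_i\|_{c^\alpha}\le\sum_i\int\E[\xi_iG]\,d\mu_i=\E\int G\,d\Big(\sum_i\xi_i\mu_i\Big).
\]
By~\eqref{eq:G}, the right-hand side is at most $2H_\alpha\lambda^{1-\alpha}k^{(1+\alpha)/2}\,\E\|\sum_i\xi_i\mu_i\|_{c^\alpha}$, which proves the theorem.
\end{proof}

\end{document}
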